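\documentclass{article}
\usepackage[a4paper,margin=30mm]{geometry}
\usepackage{amsmath,amssymb}

\newtheorem{definition}{Definition}[section]
\newtheorem{theorem}[definition]{Theorem}
\newtheorem{lemma}[definition]{Lemma}
\newtheorem{remark}[definition]{Remark}
\newtheorem{example}[definition]{Example}
\newtheorem{construction}[definition]{Construction}
\newenvironment{proof}{\begin{trivlist}\item[]{\bf Proof.}}{\hspace*{\fill}$\blacksquare$\end{trivlist}}

\newcommand{\eqinv}{\mbox{Eq$_{\rm inv}$}}
\newcommand{\inc}{\textbf{in}}
\newcommand{\exc}{\textbf{out}}
\newcommand{\und}{\textbf{und}}
\newcommand{\net}{\langle S,R\rangle}
\newcommand{\Att}{\mathit{Att}}
\newcommand{\CC}{\mathcal{C}}
\newcommand{\logit}{\operatorname{logit}}

\begin{document}
\title{Probabilistic Argumentation.\\ The Extensions That Survive Every Translation}
\author{Claude}
\date{Autonomous unpublished manuscript}
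\maketitle

\begin{abstract}
An argumentation network can be given probabilities by translating it into
propositional logic and reading conjunction as product. The resulting equations
yield all the preferred extensions and some of the other complete ones. Which
ones they yield changes when a formula is replaced by an equivalent formula.

For finite networks we determine exactly which complete extensions survive every
translation. A translation may use any formulas, in all the arguments and the
three truth constants, that are equivalent in Kleene's logic to the standard
ones. The criterion is combinatorial. It involves a M\"obius number of the
ordered set of complete extensions and certain cycles of attacks. The same
extensions are those that survive in every continuously differentiable system of
equations respecting Dung's rules. If only continuity is required, just the
preferred extensions remain.

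We also show that any set of complete extensions containing those of non-zero
M\"obius number is the exact outcome of some translation, and that deciding
survival lies outside the polynomial hierarchy unless the hierarchy collapses.
\end{abstract}

\section{Introduction}

The aim of this paper is to find out how much of the equational probabilistic
semantics of a network belongs to the network, and how much to the way it was
written down in logic.

Let $\net$ be an argumentation network \cite{dung}. All our networks are finite,
and $\Att(x)$ is the set of attackers of $x$. Gabbay and Rodrigues \cite{GR}
translate the network into logic by requiring each argument $x$ to have the same
value as the formula
\[
\psi_x=\bigwedge_{y\in \Att(x)}\neg y. \tag{E1}
\]
Kleene's logic has the values $1,0,\frac12$, also written \inc, \exc, \und, with
minimum for $\wedge$ and complement to $1$ for $\neg$. The Kleene valuations that
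meet the requirement are the \emph{complete labellings}, which correspond to the
complete extensions \cite{CG}. If instead the arguments are treated as
independent events, as in Method~1 of \cite{GR}, their probabilities must solve
the \eqinv\ equations
\[
v_x=\prod_{y\in \Att(x)}(1-v_y). \tag{E2}
\]
A point $v$ of the cube $Q=[0,1]^S$ has a labelling $\ell(v)$, in which $x$ is
\inc\ if $v_x=1$, \exc\ if $v_x=0$, and \und\ otherwise. We say that a system of
equations \emph{realises} $\lambda$ if it has a solution labelled $\lambda$.

It is known that (E2) realises only complete labellings, that it realises all the
preferred ones, and that it can miss others \cite{gabbay,GR}. What happens between
these two bounds is sensitive to syntax.

\begin{example}\label{ex:intro}\upshape
Let $a$ and $b$ attack each other. Then $v_a=v_b=\frac12$ solves (E2). Now write
the condition for $a$ as $\neg b\wedge\neg b$. The equations become
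$v_a=(1-v_b)^2$ and $v_b=1-v_a$. They give $v_a=v_a^2$, so the undecided labelling
is lost.

Next let each of $a,a'$ be in mutual attack with each of $b,b'$. There are again
two preferred labellings and an undecided one. We shall see that this time no
rewriting of the formulas loses the undecided labelling.
\end{example}

The methodology of \cite{GR} is to let a target logic supply the probabilities,
and its authors point out that the outcome depends on the translation. We
therefore ask which extensions have a Method~1 probability \emph{however} (E1)
is written.

Theorem~\ref{thm:main} answers this question when any Kleene-equivalent formula
may replace $\psi_x$, including formulas that mention other arguments or the
constant $\frac12$. Each complete labelling $\lambda$ has an integer $m(\lambda)$,
computed from the order on complete labellings. The labellings immediately above
$\lambda$ fall into three kinds, which we call firm, hinged and loose, according
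to the cycles along which they defend themselves. Then $\lambda$ survives every
translation if and only if none of them is loose and
\[
m(\lambda)>0\quad\text{or}\quad m(\lambda)<-h(\lambda),
\]
where $h(\lambda)$ counts the hinged ones. In particular, this condition
guarantees a solution of (E2) itself, for labellings that need not be preferred.

Section~2 states the criterion. Section~3 proves that it is sufficient, for all
continuously differentiable equations that respect Dung's rules. Section~4 builds
a translation that loses $\lambda$ whenever the criterion fails. Section~5 treats
sets of labellings and complexity, and Section~6 discusses earlier work.

\section{Translations and the criterion}

Let us fix what we mean by a translation.

\begin{definition}\upshape
Formulas are built by $\neg$ and $\wedge$ from the atoms in $S$ and the constants
$0,\frac12,1$. We write $\varphi\vee\chi$ for $\neg(\neg\varphi\wedge\neg\chi)$ and
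$\varphi^k$ for the conjunction of $k$ copies of $\varphi$. Reading $\wedge$ as
product and $\neg$ as complement to $1$ turns $\varphi$ into a function
$[\varphi]:Q\to[0,1]$.

A \emph{translation} is a family $(\varphi_x)_{x\in S}$ such that $\varphi_x$ and
$\psi_x$ agree under every Kleene valuation. Its \emph{system} is the map
$F=([\varphi_x])_{x\in S}$, and a \emph{solution} is a fixed point of $F$. A
complete labelling is \emph{invariant} if every translation realises it.
\end{definition}

\begin{remark}\label{rem:expand}\upshape
Every translation is an instance of Method~1 on a larger network. Discard the
original attacks and represent the occurrences of subformulas by arguments, as
follows. An atom represents itself. The constant $1$ is a new unattacked argument,
$0$ is $\neg1$, and $\frac12$ is a new argument attacked only by itself. The
argument for $\neg\chi$ is attacked by that for $\chi$ alone. The argument for
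$\chi\wedge\xi$ is attacked by two new arguments, for $\neg\chi$ and $\neg\xi$.
Finally, $x$ itself serves as the argument for $\neg\neg\varphi_x$.

The values on $S$ determine all the new values. So restriction to $S$ matches the
complete labellings of the new network with those of $\net$, and its \eqinv\
solutions with the solutions of the translation.
\end{remark}

An argument is \emph{decided} by a labelling $\lambda$ if it is \inc\ or \exc, and
$U(\lambda)$ is the set of undecided arguments. We write $\lambda\le\kappa$ if
$\kappa$ agrees with $\lambda$ on the arguments that $\lambda$ decides. Let $\CC$
be the set of complete labellings. Its maximal members are the \emph{preferred}
labellings, and those with $U(\lambda)=\varnothing$ are \emph{stable}. Each
labelling gives a face of the cube and its relative interior,
\[
Q_\lambda=\{v\mid \ell(v)\ge\lambda\},\qquad
Q^\circ_\lambda=\{v\mid \ell(v)=\lambda\}.
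\]
Let $\Gamma(\lambda)(x)$ be the Kleene value of $\psi_x$ under $\lambda$. The
operator $\Gamma$ is monotone for $\le$, and $\CC$ is its set of fixed points.

\begin{definition}\upshape
A continuous map $F:Q\to Q$ is a \emph{faithful system} if
$\ell(F(v))=\Gamma(\ell(v))$ for all $v$. That is, $F_x(v)=0$ exactly when some
attacker of $x$ has value $1$, and $F_x(v)=1$ exactly when all have value $0$. The
system is \emph{smooth} if it extends to a continuously differentiable map on a
neighbourhood of $Q$.
\end{definition}

The system of a translation is smooth and faithful, because $\ell$ turns product
and complement into Kleene's connectives. Solutions of a faithful system have
complete labellings. If $\lambda$ is complete, such a system maps $Q_\lambda$ into
$Q_\lambda$ and $Q^\circ_\lambda$ into $Q^\circ_\lambda$.

Without smoothness our question has a short answer. The ``if'' part of the next
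lemma is the argument of \cite{gabbay,GRequil}.

\begin{lemma}\label{lem:cont}
A complete labelling $\lambda$ is realised by every faithful system if and only if
it is preferred.
\end{lemma}

\begin{proof}
Brouwer's theorem gives a solution in $Q_\lambda$. Its labelling is complete and
above $\lambda$, so it equals $\lambda$ if $\lambda$ is preferred.

Suppose that $\lambda<\alpha\in\CC$. Let $F_x(v)=\min_{y\in\Att(x)}(1-v_y)$,
squared if $\alpha(x)=\exc$. The set of $x\in U(\lambda)$ with $\alpha(x)=\exc$ is
non-empty, since an argument that is newly \inc\ has an attacker in $U(\lambda)$.
Given a solution labelled $\lambda$, let $t\in(0,1)$ be its largest value on this
set. Every argument that is \inc\ under $\alpha$ has value at least $1-t$. Hence
every argument that is \exc\ under $\alpha$ has value at most $t^2$. So
$t\le t^2$, which is false.
\end{proof}

Independent probabilities behave differently from the minimum. If two defeaters
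of an argument each fail with probability $\varepsilon$, the argument revives with
probability at most $\varepsilon^2$. A small doubt can therefore sustain itself
only along attacks of a special kind.

\begin{definition}\label{def:crit}\upshape
Let $\lambda\in\CC$.
\begin{enumerate}
\item The \emph{M\"obius numbers} are the integers determined, from the top down,
by
\[
\sum_{\kappa\in\CC,\ \kappa\ge\lambda}m(\kappa)=1
\qquad\text{for every }\lambda\in\CC. \tag{M}
\]
\item A \emph{successor} of $\lambda$ is a minimal complete labelling
$\alpha>\lambda$.
\item An attack $y\to x$ between arguments decided by $\alpha$ is \emph{critical}
for $\alpha$ if $x$ is \inc, or if $y$ is the only attacker of $x$ that is \inc. A
\emph{critical cycle} of the successor $\alpha$ is a directed cycle of such
attacks inside $U(\lambda)$.
\item A successor is \emph{firm} if it has no critical cycle. It is \emph{hinged}
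if it is stable and has a critical cycle, but no two vertex-disjoint ones.
Otherwise it is \emph{loose}. The number of hinged successors is $h(\lambda)$.
\end{enumerate}
\end{definition}

\begin{theorem}\label{thm:main}
For a complete labelling $\lambda$ of a finite network, the following are
equivalent.
\begin{enumerate}
\item[(1)] $\lambda$ is invariant.
\item[(2)] Every smooth faithful system realises $\lambda$.
\item[(3)] $\lambda$ has no loose successor, and either $m(\lambda)>0$ or
$m(\lambda)<-h(\lambda)$.
\end{enumerate}
\end{theorem}

Clearly (2) implies (1). The other implications are Theorems~\ref{thm:suff}
and~\ref{thm:nec}. We first look at some examples, writing $\bot$ for the
labelling that decides nothing.

\begin{example}\upshape
\begin{enumerate}
\item A preferred labelling has $m=1$ and no successors, so it is invariant.
\item Let $a$ and $b$ attack each other and let $a$ attack itself. This is the
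network in which \cite{GR} finds that (E2) misses $\bot$. There is one other
complete labelling, so $m(\bot)=0$.
\item Divide $S$ into $k\ge2$ camps, and let any two arguments in different camps
attack each other. The complete labellings are $\bot$ and the $k$ stable labellings
that accept one camp. Thus $m(\bot)=1-k$. A camp of one argument gives a hinged
successor and a larger camp gives a firm one. So $\bot$ is invariant exactly when
at least two camps have more than one member. This covers
Example~\ref{ex:intro}.
\item With camps of sizes $2,2,1$, the labelling $\bot$ is invariant. Adding an
isolated self-attacking argument makes the hinged successor loose, and invariance
fails. Here it matters that $\varphi_x$ may mention arguments that do not
attack~$x$.
\end{enumerate}
\end{example}

\begin{remark}\upshape
Let $\lambda^*$ be the greatest complete labelling that lies below all the
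preferred labellings above $\lambda$. If $\lambda<\lambda^*$ then $m(\lambda)=0$.
Indeed, by downward induction, each $\kappa>\lambda$ with $m(\kappa)\ne0$ satisfies
$\kappa=\kappa^*\ge\lambda^*$, and so (M) gives $1=m(\lambda)+1$. An invariant
labelling is therefore the sceptical outcome, in the sense of \cite{CP}, of a set
of preferred labellings. In particular, the grounded labelling can be invariant
only when it equals the ideal one.
\end{remark}

\begin{remark}\label{rem:reduce}\upshape
In proving Theorem~\ref{thm:main} we may assume that $\lambda=\bot$ and
$S\neq\varnothing$. The case of a stable $\lambda$ is trivial. Otherwise restrict
the network to $U(\lambda)$. Any attacker of $U(\lambda)$ from outside is \exc. So
the complete labellings of the restriction are those above $\lambda$, with the
same M\"obius numbers, and the successors have the same critical cycles. A (smooth)
faithful system restricts on $Q_\lambda$ to a (smooth) faithful system of the
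smaller network. Conversely, a translation $(\varphi_x)$ of the smaller network
extends to $\net$ without changing its equations on $Q_\lambda$: use
$\varphi_x\wedge\bigwedge_{y\in\Att(x)\setminus U(\lambda)}\neg y$ for
$x\in U(\lambda)$ and $\psi_x$ elsewhere.

When $\lambda=\bot$, we call the solutions labelled $\bot$ \emph{interior} and the
others \emph{boundary} solutions. Every boundary solution lies in the face of some
successor.
\end{remark}

\section{Extensions that no translation loses}

We shall count solutions with signs. The total is $1$, and we show that under
condition (3) the boundary cannot supply this total. In this section
$\lambda=\bot$, except in the statement of Theorem~\ref{thm:suff}.

Let $O$ be relatively open in a cube $X$, and let $f:O\to X$ be continuous with a
compact set of fixed points. The \emph{index} of this set is the Brouwer degree of
$v-f(\pi(v))$ on $\pi^{-1}(O)$, where $\pi$ is the nearest point retraction onto
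$X$. We use the following standard properties \cite{GD}.
\begin{enumerate}
\item[(I1)] The index depends only on $f$ near the fixed points. Every closed and
open subset of the fixed point set has an index, and the index is additive over
disjoint unions of such sets.
\item[(I2)] The index is unchanged by a homotopy whose fixed points stay in a
compact subset of $O$.
\item[(I3)] If $O$ is convex and non-empty and $f$ maps its closure continuously
into $O$, the index is $1$. This includes $O=X$.
\item[(I4)] If $f$ takes its values in a face of $X$, the index may be computed in
that face.
\end{enumerate}

Near the face of a complete labelling $\alpha$ we use the \emph{normal coordinates}
\[
z_x=|v_x-\alpha(x)|,\qquad G_x(v)=|F_x(v)-\alpha(x)|
\qquad(x\text{ decided by }\alpha).
\]
The norm $|\cdot|$ of a vector is the sum of the absolute values of its entries.
Both $z$ and $G$ vanish on $Q_\alpha$. Call $\alpha$ \emph{attracting} for $F$ if
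there are weights $w_x>0$ such that $\sum w_xG_x\le\frac12\sum w_xz_x$ on a
neighbourhood of $Q_\alpha$.

\begin{lemma}\label{lem:linear}
Let $F$ be smooth and faithful, let $\alpha$ be a successor, and let
$p\in Q_\alpha$. Then $G(v)=A(p)z+o(|z|)$ as $v\to p$, where $A(p)$ is a
non-negative matrix and $A(p)_{xy}=0$ unless $y\to x$ is critical. If $\alpha$ is
firm, it is attracting.
\end{lemma}

\begin{proof}
Let $A(p)_{xy}$ be $\partial G_x/\partial z_y$ at $p$. The expansion holds because
$G$ is continuously differentiable and vanishes on $Q_\alpha$, and $A(p)\ge0$
because $G\ge0$. Suppose that there is no critical attack $y\to x$, and move only
the coordinate $y$ of $p$. If $x$ is \inc, its attackers keep the value $0$. If $x$
is \exc, one of its attackers keeps the value $1$. In both cases $G_x$ stays $0$.

If $\alpha$ is firm, the critical attacks form an acyclic graph. The entries of
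$A(p)$ are bounded. Working backwards from the sinks, choose $w$ so that
$\sum_xw_xA(p)_{xy}\le\frac14w_y$ for all $y$ and $p$. Uniform continuity of the
derivative now shows that $\alpha$ is attracting.
\end{proof}

The next lemma is where the M\"obius numbers enter.

\begin{lemma}\label{lem:attract}
Let $F$ be faithful and let $\mathcal A$ be a set of attracting successors. The
solutions in $\bigcup_{\alpha\in\mathcal A}Q_\alpha$ form a closed and open subset
of the solution set. Its index is the sum of $m(\kappa)$ over the $\kappa\in\CC$
that lie above some member of $\mathcal A$. In particular, if all successors are
attracting, the interior solutions form a compact set of index $m(\bot)$.
\end{lemma}

\begin{proof}
For $\alpha\in\mathcal A$ let $O_\alpha=\{v\mid\sum w_xz_x<\varepsilon\}$, with the
weights and coordinates of $\alpha$. This set is convex. For small $\varepsilon$,
the map $F$ sends its closure into it, and all its solutions lie in $Q_\alpha$. So
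the set $Y_\alpha$ of solutions in $Q_\alpha$ is closed and open among the
solutions.

Let $\varnothing\ne T\subseteq\mathcal A$. If some argument is \inc\ for one member
of $T$ and \exc\ for another, then $\bigcap_TY_\alpha$ is empty and no labelling
lies above all of $T$. Otherwise $\bigcap_TO_\alpha$ is non-empty, and
$\bigcap_TY_\alpha$ has index $1$ by (I3). In this case the union $\sigma$ of the
decisions in $T$ satisfies $\sigma\le\Gamma(\sigma)$. Iterating $\Gamma$ gives a
least complete labelling above all of $T$, to which we can apply (M).

In both cases the index of $\bigcap_TY_\alpha$ is the sum of $m(\kappa)$ over the
$\kappa$ above all of $T$. Inclusion and exclusion give the formula. If all
successors are attracting, the boundary solutions have index
$\sum_{\kappa>\bot}m(\kappa)=1-m(\bot)$, and the total is $1$.
\end{proof}

We need two local computations. The first is of a kind familiar from index theory
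in cones \cite{dancer,hofbauer}. The \emph{cyclic blocks} of a non-negative matrix
are its principal submatrices on those strongly connected components of its graph
that contain a cycle. Call the matrix \emph{expanding} if it has a cyclic block and
all its cyclic blocks have spectral radius greater than $1$.

\begin{lemma}\label{lem:local}
Let $F$ be faithful, and let $p\in Q^\circ_\alpha$ be a solution that is isolated
among the solutions in $Q_\alpha$.
\begin{enumerate}
\item[(a)] If $\alpha$ is attracting, then $p$ is an isolated solution, with the
same index in $Q$ as in $Q_\alpha$.
\item[(b)] Suppose that $G(v)=Az+o(|z|)$ as $v\to p$, with $A$ expanding. Then there
is $\delta>0$ with $|z-Az|\ge\delta|z|$ for all $z\ge0$, and $p$ is an isolated
solution of index $0$.
\end{enumerate}
\end{lemma}

\begin{proof}
We deform only the normal coordinates of $F$, on a small neighbourhood of $p$.

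(a) Replace $G$ by $(1-s)G$, for $0\le s\le1$. A fixed point has $z=0$, and so is
$p$. At $s=1$ apply (I4).

(b) Suppose that $Az=z$ with $z\ge0$ and $z\neq0$. Among the components on which $z$
is non-zero, take one that is not reached from any of the others. On it, $z$ is a
non-negative eigenvector with eigenvalue $1$. So the component gives a cyclic block,
of spectral radius $1$ by the Perron--Frobenius theorem. This is excluded, and
compactness gives $\delta$.

It follows that along the homotopy $(1-s)G+sAz$ the only fixed point near $p$ is
$p$. Next replace $Az$ by $Az+s\mathbf 1$ for small $s\geq0$. Let $u\ge0$ be a
non-zero row vector with $uA=\rho u$ and $\rho>1$. A fixed point would satisfy
$uz=\rho\,uz+s\,u\mathbf 1$, which is impossible for $s>0$. So the index is $0$.
\end{proof}

\begin{lemma}\label{lem:elim}
Let $G$ be a smooth map from a neighbourhood of the vertex $0$ of a cube into the
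cube, with $0$ as an isolated fixed point. Split the coordinates as $z=(t,y)$ and
$G=(G',G'')$. Suppose that $\partial G''/\partial y$ has spectral radius less than
$1$ at $0$. Then for small $t$ the equation $y=G''(t,y)$ has a unique small solution
$y(t)$, and $0$ has the same index for $G$ as for $\gamma(t)=G'(t,y(t))$.
\end{lemma}

\begin{proof}
In a suitable norm, and for small $t$, the maps $G''(t,\cdot)$ are uniform
contractions of the non-negative part of a small ball. This gives $y(t)$,
continuous and with $y(0)=0$. Consider the homotopy
\[
(t,y)\longmapsto G\bigl(t,(1-s)y+s\,y(t)\bigr).
\]
Its second component is still a contraction in $y$ that fixes $y(t)$. So at every
stage a fixed point has $y=y(t)$ and $t=\gamma(t)$, and must be $0$. We arrive at
$(\gamma(t),y(t))$. Now shrink the second component linearly to $0$, which creates no
fixed point, and apply (I4).
\end{proof}

\begin{lemma}\label{lem:hinge}
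Let $F$ be smooth and faithful. If the vertex of a hinged successor is an isolated
solution, its index is $0$ or $1$.
\end{lemma}

\begin{proof}
Let $A$ be the matrix of Lemma~\ref{lem:linear}. It has at most one cyclic block,
since two would contain disjoint critical cycles. If its spectral radius exceeds
$1$, the index is $0$ by Lemma~\ref{lem:local}(b).

Otherwise choose one coordinate $t$, inside the cyclic block if there is one.
Deleting a row and the corresponding column from an irreducible non-negative matrix
strictly lowers its spectral radius. So the rest of $A$ has spectral radius less than
$1$, and Lemma~\ref{lem:elim} reduces us to a map $\gamma$ of one variable with an
isolated fixed point at the endpoint $0$. The index is $1$ if $\gamma(t)<t$ for small
$t>0$, and $0$ if $\gamma(t)>t$.
\end{proof}

\begin{theorem}\label{thm:suff}
Let $F$ be a smooth faithful system and let $\lambda\in\CC$. If $\lambda$ satisfies
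condition (3) of Theorem~\ref{thm:main}, then $F$ realises $\lambda$. If all
successors of $\lambda$ are firm, the solutions labelled $\lambda$ form a compact set
of index $m(\lambda)$ in $Q_\lambda$.
\end{theorem}

\begin{proof}
Take $\lambda=\bot$ and write $m=m(\bot)$, $h=h(\bot)$. The second assertion follows
from Lemmas~\ref{lem:linear} and~\ref{lem:attract}.

For the first, suppose that there is no loose successor and no interior solution. A
hinged successor is maximal, so it has M\"obius number $1$, and it lies above no other
successor. By Lemma~\ref{lem:attract}, the solutions in the faces of the firm
successors have index $1-m-h$. The only other solutions are the $h$ hinged vertices.
They are isolated, and their indices must add up to $m+h$. Lemma~\ref{lem:hinge}
gives $0\le m+h\le h$. Thus $-h\le m\le0$, and (3) fails.
\end{proof}

\paragraph{Summary so far.}
A labelling that satisfies (3) has a Method~1 probability under every translation.
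When all its successors are firm we also have a count: if the solutions labelled
$\lambda$ are non-degenerate in $Q_\lambda$, each has index $\pm1$, so there are at
least $|m(\lambda)|$ of them.

\section{Building a translation that loses an extension}

For the converse we first deform a system continuously until its interior solutions
cancel. We then approximate the deformed system by formulas. Uniform approximation
of the system would not be enough, because new interior solutions could appear next
to the boundary solutions. We therefore work with odds.

Write $\logit t=\log(t/(1-t))$. A \emph{tilt} is a continuous map
$c:Q\to\mathbb R^S$. For a faithful system $F$, define
\[
F^c_x=\frac{e^{c_x}F_x}{1-F_x+e^{c_x}F_x}. \tag{T1}
\]
Then $F^c$ is faithful, $(F^c)^{c'}=F^{c+c'}$, and $\logit F^c_x=\logit F_x+c_x$
wherever $0<F_x<1$. In the normal coordinates of $\alpha$, the same formula reads
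\[
G^c_x=\frac{e^{\hat c_x}G_x}{1-G_x+e^{\hat c_x}G_x}, \tag{T2}
\]
where $\hat c_x=c_x$ if $\alpha(x)=\exc$ and $\hat c_x=-c_x$ if $\alpha(x)=\inc$.

We quote two classical results.
\begin{itemize}
\item \emph{The von Neumann--Jewett theorem} \cite{jewett}. Let a family of continuous
functions from a compact Hausdorff space to $[0,1]$ be closed under product and under
complement to $1$. If it separates points and contains a constant in $(0,1)$, it is
uniformly dense among all such functions. In particular this holds for the functions
$[\chi]$ on $Q$.
\item \emph{Hopf's theorem} \cite{hirsch}. A continuous map of degree $0$ from the
boundary of a box in $\mathbb R^k$, $k\ge1$, to $\mathbb R^k\setminus\{0\}$ extends
to a continuous map of the box into $\mathbb R^k\setminus\{0\}$.
\end{itemize}

\begin{lemma}\label{lem:dense}
Let $F$ be the system of a translation. Let $c=\sum_{i=1}^k[\xi_i]\,a_i$, where the
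$\xi_i$ are formulas and the $a_i$ are tilts. For every $\varepsilon>0$ there is a
tilt $c'$ with $|c'-c|\le\varepsilon\sum_i[\xi_i]$ on $Q$ such that $F^{c'}$ is the
system of a translation.
\end{lemma}

\begin{proof}
Tilts add, so we can treat one coordinate and one summand at a time, and we can split
a summand into small pieces of constant sign. Negating a formula reverses the sign of
a tilt. It therefore suffices to treat one formula $\varphi$ and a scalar tilt $wa$,
where $w=[\xi]$ and $-\frac14\le a\le0$.

Put $f=[\varphi]$. For any formula $\chi$, the formula
\[
\varphi\wedge\bigl(\varphi\vee\neg(\xi\wedge\chi)\bigr)
\]
is Kleene-equivalent to $\varphi$, by absorption. If $b=[\chi]$, its function is
$f\,(1-(1-f)wb)$, whose complement is $(1-f)(1+fwb)$. Provided that $b\le\frac34$,
this is $f$ tilted by
\[
\log\frac{1-(1-f)wb}{1+fwb}
=-w\int_0^{b}\left(\frac{1-f}{1-(1-f)ws}+\frac{f}{1+fws}\right)ds.
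\]
For $0\le s\le\frac34$ the integrand lies between $\frac12$ and $4$. So there is a
unique function $b_0:Q\to[0,\frac12]$ that makes the integral equal to $-a$, and it is
continuous. Choose $\chi$ with $|b-b_0|\le\frac14\min(\varepsilon,1)$. The resulting
tilt differs from $wa$ by at most $\varepsilon w$.
\end{proof}

\begin{lemma}\label{lem:surgery}
Let $F$ be faithful and let $\kappa\in\CC$ be non-stable. Each of the following can
be achieved by a tilt that vanishes in the coordinates decided by $\kappa$, and
vanishes near every face that does not contain $Q_\kappa$.
\begin{enumerate}
\item[(a)] Finitely many given points of $Q^\circ_\kappa$ become solutions, isolated
in $Q_\kappa$ and with prescribed indices $\pm1$ there.
\item[(b)] If the solutions labelled $\kappa$ form a compact set of index $0$ in
$Q_\kappa$, the tilted system has no solution labelled $\kappa$.
\end{enumerate}
\end{lemma}

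\begin{proof}
On $Q^\circ_\kappa$ let $W(v)=(\logit v_x-\logit F_x(v))_{x\in U(\kappa)}$. Its
coordinates have the same signs as those of $v-F(v)$. So its zeros are the solutions
labelled $\kappa$, and its degree is their index in $Q_\kappa$.

Let $\widetilde W$ be continuous and equal to $W$ outside a compact subset of
$Q^\circ_\kappa$. Extend $W-\widetilde W$ by zero to $Q_\kappa$, compose it with the
projection $Q\to Q_\kappa$, and multiply by $\max(0,1-2|z|)$. Using this in the
coordinates $U(\kappa)$, and zero in the others, gives a tilt of the required kind.
It replaces $W$ by $\widetilde W$.

For (a), let $\widetilde W$ be affine near each given point, with a zero at that point
and a determinant of the prescribed sign. For (b), take a closed box in
$Q^\circ_\kappa$ with all the zeros of $W$ in its interior. On the box, let
$\widetilde W$ be the extension given by Hopf's theorem.
\end{proof}

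\begin{construction}\label{con}\upshape
Suppose that $\bot$ is complete and fails condition (3). Write $m=m(\bot)$ and
$h=h(\bot)$. We are in one of the following cases.
\begin{description}
\item[Case 1.] $-h\le m\le0$.
\item[Case 2.] Some non-stable successor $\alpha$ has a critical cycle.
\item[Case 3.] $m\ne0$, and some stable successor $\alpha$ has two disjoint critical
cycles.
\end{description}
In each case we construct the system $F$ of a translation, a tilt $c$ and a function
$\omega\ge0$ with the following properties.
\begin{enumerate}
\item[(C1)] Every boundary solution $p$ of $F^c$ is \emph{shielded}: there are
$\varepsilon>0$ and a neighbourhood of $p$ in which no $F^{c'}$ with
$|c'-c|\le\varepsilon\omega$ has an interior solution.
\item[(C2)] The interior solutions of $F^c$, which form a compact set by (C1), have
index $0$.
\end{enumerate}

\paragraph{The starting tilt.}
Once $F$ is chosen, let $L$ be a Lipschitz constant for it and take $K$ with
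$e^{-K}L\le\frac14$. Start with $c_x=K(2F_x-1)$. On the face of any successor we have
$\hat c_x=-K$ for all decided $x$. By (T2),
\[
|G^{c'}|\le2e^{-K}|G|\le\tfrac12|z| \tag{T3}
\]
near that face, for every $c'$ sufficiently close to $c$ in the decided coordinates.
So all successors are attracting. Moreover, a solution in the face of a successor is
shielded as long as the decided coordinates of the tilt are left unchanged near it.

\paragraph{Cases 1 and 2.}
Let $F$ be \eqinv\ and let $\omega=1$. We first find isolated boundary solutions
$p_1,\dots,p_{|m|}$ whose indices add up to $-m$. In Case~1, take $-m$ of the hinged
vertices. In Case~2, use Lemma~\ref{lem:surgery}(a) to create $|m|$ solutions in
$Q^\circ_\alpha$, each of index $-\operatorname{sign}m$ in $Q_\alpha$. This preserves
(T3) for all successors. In both cases Lemma~\ref{lem:local}(a) gives the required
indices in $Q$. By Lemma~\ref{lem:attract}, the interior solutions now have index $m$.

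For \eqinv, the entry $A(p_i)_{xy}$ of a critical attack is the product of the numbers
$1-(p_i)_{y'}$ over the other attackers $y'$ of $x$. None of these is \inc, so the
entry is positive. There is a critical cycle, so $e^{K'}A(p_i)$ is expanding for large
$K'$.

Take disjoint closed neighbourhoods of the $p_i$, each containing no other solution
and meeting the face of only one successor. Inside them, alter the decided coordinates
of the tilt so that $\hat c_x(p_i)=K'$. The system is unchanged on the faces of the
successors, so the boundary solutions are the same. By (T2), the linear part at $p_i$
is now $e^{K'}A(p_i)$. By Lemma~\ref{lem:local}(b), the index of $p_i$ becomes $0$.
A change of size $\varepsilon$ in the tilt changes $G^c$ by $O(\varepsilon|z|)$, so the
inequality in that lemma also shows that $p_i$ is shielded.

Nothing has changed near the other boundary solutions. Since the total index is still
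$1$, the interior index is $m+(-m)=0$.

\paragraph{Case 3.}
Here we give the vertex $\alpha$ the index $m+1$. Let $D_1,D_2$ be disjoint critical
cycles, and let $x^-$ be the predecessor of $x$ on its cycle. Put
\[
n=4m+1,\qquad d=|n|-1\ge2,\qquad M=d+2.
\]
Let $F$ be the system of the translation
\[
\varphi_x=
\begin{cases}
\neg x^-\wedge\bigwedge_{y\in\Att(x)\setminus\{x^-\}}\neg(y^M)
 &\text{if }x\in D_1\cup D_2,\\
\psi_x^M&\text{for the other }x\text{ with }\alpha(x)=\exc,\\
\neg\bigl((\neg\psi_x)^M\bigr)&\text{for the other }x\text{ with }\alpha(x)=\inc.
\end{cases}
\]
In the first line every $y$ is \exc, because $x^-\to x$ is critical and $\alpha$ is
stable. So in the normal coordinates of $\alpha$ we have $G_x=z_{x^-}+O(|z|^M)$ on the
two cycles, and $G_x=O(|z|^M)$ elsewhere.

Choose $x_i\in D_i$, put $s=z_{x_1}$ and $t=z_{x_2}$, and write
$s+\mathrm it=re^{\mathrm i\theta}$. The function $r^{|n|}e^{\mathrm in\theta}$ equals
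$(s\pm\mathrm it)^{|n|}$. As $|n|$ is odd, we can write
\[
r^{|n|}e^{\mathrm in\theta}=sP_1(s,t)+\mathrm i\,tP_2(s,t)
\]
with real homogeneous polynomials $P_1,P_2$ of degree $d$. The vertex $\alpha$ lies in
the face of no other successor. Change the starting tilt in a small neighbourhood of
it, away from those faces, so that near the vertex $\hat c_{x_i}=-P_i$ and all the other
$\hat c_x$ vanish. Let $\omega=|z|^d$. By (T2), $G^c=H+O(|z|^{d+2})$, where
\[
H_x=
\begin{cases}
z_{x^-}\,(1-P_i(s,t))&\text{if }x=x_i,\\
z_{x^-}&\text{for the other }x\in D_1\cup D_2,\\
0&\text{otherwise.}
\end{cases}
\]

Let $z\ge0$ be small and put $\eta=|z-H(z)|$. Every coordinate on $D_1$ is within $\eta$
of $s$, every coordinate on $D_2$ is within $\eta$ of $t$, and the rest are at most
$\eta$. Hence $|z|\le|S|(r+\eta)$. The components $x_1$ and $x_2$ give
$|sP_1|,|tP_2|\le3\eta$, so $r^{d+1}\le6\eta$. Together these yield
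\[
|z-H(z)|\ge\delta|z|^{d+1} \tag{T4}
\]
for some $\delta>0$. A change of at most $\varepsilon\omega$ in the tilt changes $G^c$
by $O(\varepsilon|z|^{d+1})$. So (T4) shows that the vertex is isolated and shielded.
It also shows, by a linear homotopy, that its index is the same for $G^c$ as for $H$.

In $H$, the coordinates other than $s$ and $t$ have a nilpotent linear part.
Lemma~\ref{lem:elim} reduces $H$ to the map
\[
\gamma(s,t)=(s-sP_1,\ t-tP_2).
\]
Its index is the winding number of $\zeta-\gamma(\pi(\zeta))$ along a small circle about
$0$ in the plane. In the first quadrant this vector is $r^{|n|}e^{\mathrm in\theta}$,
which makes $n$ quarter turns. On the rest of the circle its coordinates have the same
signs as those of $\zeta$, so it makes three quarter turns. The index is $(n+3)/4=m+1$.

The other successors still satisfy (T3). By Lemma~\ref{lem:attract}, the solutions in
their faces have index $(1-m)-m(\alpha)=-m$. The interior index is therefore
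$1-(m+1)+m=0$.
\end{construction}

\begin{theorem}\label{thm:nec}
If $\lambda\in\CC$ fails condition (3) of Theorem~\ref{thm:main}, some translation does
not realise $\lambda$.
\end{theorem}

\begin{proof}
By Remark~\ref{rem:reduce}, take $\lambda=\bot$. Let $F,c,\omega$ come from
Construction~\ref{con}. By (C2) and Lemma~\ref{lem:surgery}(b), there is a tilt
$\tilde c$, equal to $c$ near the boundary of $Q$, such that $F^{\tilde c}$ has no
interior solution.

We apply Lemma~\ref{lem:dense} to $\tilde c$. In Cases 1 and 2 we use the single formula
$\xi=1$. In Case~3 we let the $[\xi_i]$ be the monomials of degree $d$ in the $z_x$.
These are functions of formulas, since $z_x$ is $v_x$ or $1-v_x$, and their sum is at
most $\omega$. Near the vertex, $\tilde c$ is a linear combination of them. Away from the
vertex their sum is positive. So a partition of unity puts $\tilde c$ in the required
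form.

We obtain systems of translations $F^{c_j}$ with $|c_j-\tilde c|\le\omega/j$. Suppose
that each has an interior solution $v_j$. A subsequence converges to a solution $p$ of
$F^{\tilde c}$, which must lie on the boundary. Near $p$ we have $\tilde c=c$. So $p$
solves $F^c$, and for large $j$ in the subsequence $v_j$ solves $F^{c+c_j-\tilde c}$.
This contradicts (C1).
\end{proof}

This completes the proof of Theorem~\ref{thm:main}.

\section{The range of the translations and the cost of the criterion}

So far we have followed one labelling at a time. The same tools control all of them
together.

\begin{theorem}\label{thm:range}
Let $\net$ be a finite network, and let
\[
\{\lambda\in\CC\mid m(\lambda)\ne0\}\subseteq\mathcal R\subseteq\CC.
\]
Then some translation realises exactly the labellings in $\mathcal R$. If every successor
of every complete labelling is firm, these are the only sets that a translation, or any
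smooth faithful system, can realise.
\end{theorem}

\begin{proof}
The last assertion follows from Theorem~\ref{thm:suff}. For the first, let $F$ be the
system of $\varphi_x=\psi_x^2\vee\psi_x^2$. The polynomial $1-(1-t^2)^2$ has derivative
zero at $0$ and at $1$. So $G^c=O(|z|^2)$ near every complete face, uniformly over
bounded sets of tilts. By Lemma~\ref{lem:attract} and Remark~\ref{rem:reduce}, for every
tilt and every $\kappa\in\CC$ the solutions labelled $\kappa$ form a compact set of index
$m(\kappa)$ in $Q_\kappa$.

Stable labellings belong to $\mathcal R$ and are always realised. Treat the other
$\kappa\in\CC$ in turn, larger ones first. If $\kappa\in\mathcal R$, create a solution of
index $1$ in $Q^\circ_\kappa$ by Lemma~\ref{lem:surgery}(a). If $\kappa\notin\mathcal R$,
then $m(\kappa)=0$, and we remove all solutions labelled $\kappa$ by
Lemma~\ref{lem:surgery}(b). No step disturbs a face treated earlier. We end with a tilt $c$
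for which $F^c$ realises exactly $\mathcal R$.

Lemma~\ref{lem:dense} gives systems of translations $F^{c_j}$ with $c_j\to c$ uniformly. By
(I2), applied in each face, they realise all of $\mathcal R$ for large $j$. Suppose that
infinitely many have a solution $v_j$ labelled by the same $\kappa\notin\mathcal R$. A
subsequence converges to a solution of $F^c$, whose labelling $\nu$ must be strictly above
$\kappa$. In the normal coordinates of $\nu$, the $v_j$ satisfy $|z|=O(|z|^2)$. So
eventually they lie in $Q_\nu$, which is a contradiction.
\end{proof}

With $\mathcal R=\CC$ and Remark~\ref{rem:expand}, every finite network can thus be
rewritten, keeping its complete labellings, so that each of them has an exact Method~1
probability.

The hypothesis of firmness holds whenever every argument has a \emph{twin}, another
argument with the same attackers and the same targets. Twins receive the same label, so no
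argument is the only \inc\ attacker of another. For symmetric networks of this kind the
criterion becomes a signed count.

\begin{lemma}\label{lem:graph}
Let $B$ be a finite simple graph without isolated vertices. Form a network with two copies
of each vertex, in which copies of adjacent vertices attack each other. Then $\bot$ is
invariant if and only if
\[
I(B)=\sum_{J\text{ independent in }B}(-1)^{|J|}\ne0.
\]
\end{lemma}

\begin{proof}
All successors are firm, so we need only show that $m(\bot)=I(B)$. Since twins have the same
label, we may compute in $B$ itself, viewed as a symmetric network. An independent set $J$
defends itself, so there is a least complete labelling that accepts it. Let
$\mathrm{in}(\kappa)$ be the set accepted by $\kappa$. By (M),
\[
I(B)=\sum_J(-1)^{|J|}\sum_{\kappa:\,J\subseteq\mathrm{in}(\kappa)}m(\kappa)
=\sum_\kappa m(\kappa)\sum_{J\subseteq\mathrm{in}(\kappa)}(-1)^{|J|}.
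\]
The last inner sum is $1$ for $\kappa=\bot$ and $0$ otherwise.
\end{proof}

\begin{example}\upshape
The path on five vertices has $I=1-5+6-1=1$. So the equations
$v_x=\prod_{y\sim x}(1-v_y)^2$ on it have a solution with all values in $(0,1)$.

The path on four vertices has $I=1-4+3=0$. Let $b,c\in(0,1)$ be the values of its middle
vertices. Eliminating the end vertices gives $b(2-b)^2(1-c)^2=1$ and $c(2-c)^2(1-b)^2=1$.
The product of the two left sides is less than $1$, since
$t(2-t)^2(1-t)^2\le4t(1-t)^2\le\frac{16}{27}$. Here (E2) itself loses $\bot$.
\end{example}

Condition (3) can be checked in exponential time by listing $\CC$. The next theorem shows that
counting is an essential part of it.

\begin{theorem}\label{thm:hard}
Deciding whether two formulas in conjunctive normal form have different numbers of models
reduces in polynomial time to deciding whether $\bot$ is invariant in a symmetric network.
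Hence invariance is not in the polynomial hierarchy unless the hierarchy collapses.
\end{theorem}

\begin{proof}
We use a graph of the kind employed for Euler characteristics in \cite{RS}. Let $\Phi$ have
$k$ variables and $\#\Phi$ models, and add the clause $p\vee\neg p$ for each variable $p$. The
graph $B_\Phi$ has the literals and the clauses as vertices. Opposite literals are adjacent, and
each clause is adjacent to its literals. An independent set consists of a consistent set $J$ of
literals and any set of clauses that $J$ does not satisfy. The signs cancel unless $J$ satisfies
all the clauses, and then $|J|=k$. Thus $I(B_\Phi)=(-1)^k\,\#\Phi$.

Given $\Phi$ and $\Psi$, add variables fixed by unit clauses so that $\Phi$ has an even number of
variables and $\Psi$ an odd number. Let $\Theta$ have two variables and two models. Form $B$ from
$B_\Phi$, $B_\Psi$ and $B_\Theta$ by adding all edges between different parts. A non-empty
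independent set lies in one part, so
\[
I(B)=I(B_\Phi)+I(B_\Psi)+I(B_\Theta)-2=\#\Phi-\#\Psi.
\]
Lemma~\ref{lem:graph} gives the reduction.

With an oracle for invariance, a non-deterministic machine can guess $\#\Phi$ and verify it
against a formula built to have that many models. So $\mathrm P^{\#\mathrm P}$ is contained in
$\mathrm{NP}$ with this oracle. By Toda's theorem \cite{toda}, $\mathrm P^{\#\mathrm P}$ contains
the polynomial hierarchy.
\end{proof}

\section{Comparison with the literature}

The closest work is that of Gabbay \cite{gabbay} and of Gabbay and Rodrigues \cite{GR,GRequil}.
They prove that preferred labellings are realised, by \eqinv\ and by all their
argumentation-friendly functions. Our faithful systems keep their conditions on the values $0$ and
$1$ and their continuity requirement, but allow a different function at each argument, depending on
any of the values. Lemma~\ref{lem:cont} shows that in this class their theorem is best possible.
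Theorem~\ref{thm:main} gives the best possible statement for smooth systems.

For a non-preferred labelling, \cite{GR} adds an undecided argument $u$ that attacks all the
undecided arguments. This treats one labelling at a time, and it removes the complete labellings
above it. When the value of $u$ is small, the original equations hold approximately, but the authors
note that the limit $u\to0$ may have the wrong labelling. Theorem~\ref{thm:suff} gives a condition
under which this can be avoided. If all successors of $\lambda$ are firm and $m(\lambda)\ne0$, then by
(I2) the perturbed equations have solutions that approach the exact solutions labelled $\lambda$.
Theorem~\ref{thm:range} gives exact solutions for all complete labellings in one rewritten network.

Thimm's semantics \cite{thimm} and Method~2 of \cite{GR} drop independence, and give a probability to
every complete labelling. Tang, Wu and Zhou \cite{TWZ} obtain \eqinv\ and other systems by evaluating
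a fixed encoding in different fuzzy logics, whereas we fix the connectives and vary the formulas. A
recent paper \cite{game} derives probabilistic semantics from a game, and determines when a complete
labelling, with $\frac12$ for \und, is a Nash equilibrium of it. That result concerns one game and one
numerical assignment. We know of no earlier characterisation of the labellings common to all
translations.

Our tools come from elsewhere. The M\"obius function and its relation to Euler characteristics are
developed by Rota \cite{rota}. In his notation $m(\lambda)=-\mu(\lambda,\hat1)$, where $\hat1$ is a top
element added to $\CC$. Indices of boundary fixed points were computed by Dancer \cite{dancer} and used
in population dynamics by Hofbauer \cite{hofbauer}. Snoussi and Thomas \cite{ST} relate the non-Boolean
steady states of regulatory networks to feedback loops. The principle that fixed points of total index
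zero can be removed goes back to Hopf and to O'Neill \cite{oneill}.

The nearest analogue of Theorem~\ref{thm:main} is in game theory. Govindan and Wilson \cite{GW} show
that a component of Nash equilibria is uniformly robust to payoff perturbations in all equivalent games
exactly when its index is non-zero. In our setting the index of the solutions with a given labelling can
itself change from one translation to another. The work lies in finding how far it can change, and in
reading this off the attack relation.

\section{Conclusions}

When a feature is imported into argumentation through a translation, we should separate what the network
forces from what the translator has chosen. For independent probabilities on finite networks,
Theorem~\ref{thm:main} makes this separation for each extension. The invariant extensions form a semantics
between the preferred and the complete ones. It is defined by a quantifier over infinitely many systems of
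real equations, and yet it is determined by the complete labellings and their critical attacks.

The results have limits. The translations of Section~4 may mention any argument and the constant
$\frac12$, and we give no bound on their size. If $\varphi_x$ may mention only the attackers of $x$,
condition (3) is still sufficient, but we have not characterised invariance for that smaller class. When
(3) fails, our results do not say whether the particular translation (E1) realises the labelling. Finally,
Theorem~\ref{thm:range} lists all the realisable sets of labellings only for networks whose successors are
all firm. The corresponding list for arbitrary networks remains open.

\end{document}
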